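# Three Compensatory Edges Repair Any Edge Removal in a Non-Uniform Scaling Formation of Four or More Agents, and Two May Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-uniform scaling formation control, the target shapes form the kernel of a positive semidefinite matrix-valued Laplacian, which must be rebuilt whenever the sensing graph changes. He and Jing showed that at most two new edges restore 2-vertex-connectivity after an edge is removed, but they recover the Laplacian only when certain sign-constrained equations are solvable. In this paper, we determine how many new edges the Laplacian itself requires in the worst case, in every dimension $d\ge2$. We assume undirected sensing, at least four agents, and nominal coordinates that are distinct along each scaling axis. Three new edges always suffice, by an explicit update on four agents that never decreases the spectral gap. Three can be necessary on an open set of nominal configurations, even when the remaining graph is 2-vertex-connected and all weights may be redesigned. We also solve edge addition optimally for every instance, and handle the departure of an agent of degree $m$ with at most $2m-3$ new edges instead of $\binom m2$. Finally, for edge removal and agent leaving, minimizing the number of reweighted edges subject to adding the fewest edges is NP-hard.

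## 1 Introduction

Linear formation controllers describe a family of target shapes as the kernel of a Laplacian-type matrix. Complex Laplacians yield similar shapes [10], stress matrices yield affine images [12], and matrix-valued Laplacians yield shapes scaled independently along prescribed axes [6, 7]. In an open multi-agent system, links and agents come and go. After each event the matrix must be repaired, preferably with few new links and few changed weights.

He and Jing [7] posed this repair problem for non-uniform scaling. They call the required properties the *formation spectrum*, and ask first for the fewest new edges and then for the fewest reweighted edges. They settle agent joining, extending [6]. For edge removal, their Theorem 5 shows that zero, one or two compensatory edges restore 2-vertex-connectivity, which is necessary for a formation spectrum. The accompanying weight updates add positive semidefinite triangle terms and apply only if these terms can cancel the lost weight. Their single-edge addition also needs a sign condition. Related local updates for affine formations appear in [9].

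These results leave open whether every edge removal can be repaired, and whether the connectivity count is the true cost. This paper answers both questions. Table 1 compares the results, all under Assumption 1 below.

**Table 1.** Guarantees for restoring the formation spectrum with $n\ge4$ agents in $\mathbb R^d$.

| Operation | He and Jing [7] | This paper |
|---|---|---|
| Edge removal | At most 2 new edges, if the weight equations are solvable | At most 3 new edges, always; sharp for $d\ge2$ |
| Addition of edge $jk$ | 1 new edge, if some path meets a sign condition | 1 new and $\operatorname{dist}_G(j,k)$ reweighted edges, always; optimal |
| Leaving, degree $m$ | At most $\binom m2$ new edges | At most $2m-3$; $m-2$ can be necessary |

Our contributions are the following. (i) The main result, Theorem 3, shows that the worst-case cost of an edge removal is exactly three new edges for every $d\ge2$. In the extremal example the connectivity count of [7] is zero. (ii) We remove the sign condition from edge addition and make the cost of agent leaving linear in the degree. (iii) We show that the exact two-level optimization is NP-hard for edge removal and agent leaving in every fixed dimension.

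The proofs use stress matrices [2] on the line and their duality with second-order flexes [3, 4]. Stretched cycles, attachment by two edges, and the rigidity of two triangles sharing an edge are standard there [1, 5, 8]. The main new ingredient is the lower-bound construction, in which two axes are stabilized by different parts of one graph.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 contains the results, Section 5 gives an example, and Section 6 concludes. The lower bound for edge removal is proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation and Graph Theory

Let $G=(V,E)$ be a simple undirected graph on $n\ge3$ agents. We write $ij$ for the edge $\{i,j\}$, $N_i$ for the neighbor set of $i$, and $\operatorname{dist}_G$ for graph distance. Norms are Euclidean or spectral, and $\mathbf 1$ is the all-ones vector.

A *matrix-valued Laplacian* of $G$ is a symmetric matrix $L=[L_{ij}]$ with $d\times d$ blocks and zero block row sums, such that for $i\ne j$ we have $L_{ij}\neq0$ exactly when $ij\in E$. Individual blocks need not be diagonal or symmetric.

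### 2.2 Formation and Desired Shape

A nominal formation $(G,\tilde p,R)$ consists of $G$, positions $\tilde p_i\in\mathbb R^d$, and scaling axes $R\in\mathrm{SO}(d)$. Its desired shapes form the space
$$
\varPi=\{p:\ p_i=R\operatorname{diag}(\kappa)R^\top\tilde p_i+\tau\ \ (i\in V),\quad \kappa,\tau\in\mathbb R^d\}.
$$
Replacing $p_i$ by $R^\top p_i$ and $L_{ij}$ by $R^\top L_{ij}R$ preserves graphs and eigenvalues, so we take $R=I_d$. Let $x^l\in\mathbb R^V$ list the $l$-th nominal coordinates. Then $p\in\varPi$ exactly when its $l$-th coordinate vector lies in $\operatorname{span}\{\mathbf 1,x^l\}$ for every $l$. We keep the standing assumption of [7] throughout.

**Assumption 1.** For each $l$, the entries of $x^l$ are distinct.

**Definition 1** ([7]). $L$ has a *formation spectrum* if (i) $L\succeq0$, (ii) $\ker L=\varPi$, and (iii) deleting the rows and columns of any two agents leaves a positive definite matrix.

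The smallest positive eigenvalue of such an $L$ is its *spectral gap* $\lambda(L)$. It is the rate at which $\dot p=-Lp$ converges to $\varPi$.

**Lemma 1.** *Conditions (i) and (ii) imply (iii), and they imply that $G$ is 2-vertex-connected. They persist for $L+\Delta$ if $\Delta$ is symmetric, $\Delta\varPi=0$, and either $\Delta\succeq0$ or $\|\Delta\|<\lambda(L)$.*

**Proof.** An element of $\varPi$ that vanishes at two agents is zero, which gives (iii). Connectivity is [7, Lemma 4]. Indeed, if $A$ is a component of $G-c$ for a cut vertex $c$, the vector equal to $\tilde p_i-\tilde p_c$ on $A$ and to zero elsewhere has $p^\top Lp=0$ but is not in $\varPi$. For the last claim, $L+\Delta$ vanishes on $\varPi$ and is positive definite on $\varPi^\perp$. ∎

### 2.3 Stresses on One Axis

Let $x\in\mathbb R^V$ have distinct entries and let $\Gamma$ be a graph on $V$. A *stress* of $(\Gamma,x)$ is a symmetric matrix $\Omega$ with $\Omega\mathbf 1=\Omega x=0$ and $\Omega_{ab}=0$ for distinct nonadjacent $a,b$. We call it *definite* if $\Omega\succeq0$ and $\ker\Omega=\operatorname{span}\{\mathbf 1,x\}$.

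**Lemma 2.** *Some spanning subgraph of $\Gamma$ has a Laplacian with a formation spectrum if and only if every $(\Gamma,x^l)$ has a definite stress.*

**Proof.** Given $L$, let $\Omega^l$ be its principal submatrix on the $l$-th coordinates. Then $y^\top\Omega^ly=p^\top Lp$, where $p$ has $l$-th coordinate vector $y$ and all other coordinates zero. Hence $\Omega^l$ is definite. Conversely, put $L_{ab}=\operatorname{diag}(\Omega^1_{ab},\dots,\Omega^d_{ab})$. ∎

The formula $\varphi_{ab}=-\Omega_{ab}(x_b-x_a)$ identifies stresses with circulations, since $\Omega x=0$ expresses conservation of flow. The unit flow around a directed cycle $C$ gives the stress
$$
y^\top\Omega_Cy=\sum_{(a,b)\in C}\frac{(y_b-y_a)^2}{x_b-x_a}.\tag{1}
$$
The cycle is *stretched* if $x$ increases along all but one of its edges.

**Lemma 3.** *If $C$ is stretched, then $\Omega_C\succeq0$, and $\Omega_Cy=0$ exactly when $y$ is an affine function of $x$ on $C$. A positive combination of such stresses is definite if the cycles cover $V$ and all contain the same two vertices.*

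**Proof.** Apply the Cauchy–Schwarz inequality and its equality case to the increasing edges in (1). For the second claim, affine functions that agree at two points coincide. ∎

## 3 Problem Statement

An *update* of $L$ is a Laplacian $L^+$ with a formation spectrum for the agents present after an operation, at unchanged nominal positions. Let $G^+=(V^+,E^+)$ be its graph and put $E_{\rm add}=E^+\setminus E$. Let $E_{\rm mod}$ consist of the old edges whose weights change, not counting those deleted by the operation itself. As in [7], sensing range does not restrict the choice of new edges.

**Problem 1** ([7]). Given $L$ with a formation spectrum, find an update that minimizes $|E_{\rm add}|$ and, subject to this, $|E_{\rm mod}|$, for each of the following operations.

1. **Edge addition:** a given pair $jk\notin E$ must belong to $E^+$.
2. **Agent leaving:** $V^+=V\setminus\{u\}$ for a given agent $u$.
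3. **Edge removal:** a given edge $jk\in E$ must not belong to $E^+$.

Agent joining is solved in [7] and is not considered again.

## 4 Spectral Property Maintenance under Topology Changes

For two distinct *reference agents* $v,w$ and any other agent $i$, define
$$
\Lambda_i=\operatorname{diag}\Big(\frac{x^l_i-x^l_v}{x^l_w-x^l_v}\Big)_{l=1}^d,\qquad r_i(p)=p_i-(I-\Lambda_i)p_v-\Lambda_ip_w.\tag{2}
$$
The equation $r_i(p)=0$ is the triangle constraint of [7], normalized. It holds on $\varPi$. By Assumption 1, both $\Lambda_i$ and $I-\Lambda_i$ are invertible.

### 4.1 Edge Addition

Let $C$ consist of $jk$ and a shortest $j$–$k$ path in $G$. Let $\Delta_C$ have diagonal blocks and act as the stress (1) on each axis. It may be indefinite.

**Theorem 1.** *Let $L$ have a formation spectrum and let $jk\notin E$. For all sufficiently small $\varepsilon>0$, the matrix $L^+=L+\varepsilon\Delta_C$ is an optimal solution of Problem 1 for edge addition. It has $E^+=E\cup\{jk\}$ and $|E_{\rm mod}|=\operatorname{dist}_G(j,k)$.*

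**Proof.** The nonzero off-diagonal blocks of $\Delta_C$ are exactly those of $C$, and $\Delta_C\varPi=0$. For small $\varepsilon$, Lemma 1 applies and no old weight vanishes.

For optimality, take any update $L+\Delta$ with $E_{\rm add}=\{jk\}$. Let $A$ be the component of $j$ in $(V,E_{\rm mod})$, and suppose that $k\notin A$. The only nonzero block of $\Delta$ from $A$ to its complement is $\Delta_{jk}$. Since $\Delta\varPi=0$,
$$
(p'_A)^\top\Delta_{AA}\,p_A=-(p'_j)^\top\Delta_{jk}\,p_k\qquad(p,p'\in\varPi).
$$
The left side is symmetric in $p$ and $p'$. Taking both to be translations shows that $\Delta_{jk}$ is symmetric. Taking only $p'$ to be a translation then gives $\Delta_{jk}(p_k-p_j)=0$ for all $p\in\varPi$. By Assumption 1, $p_k-p_j$ ranges over $\mathbb R^d$, so $\Delta_{jk}=0$, a contradiction. Thus $E_{\rm mod}$ contains a $j$–$k$ path. ∎

**Remark 1.** The cycle perturbation is that of [7], where it is required to be positive semidefinite. Without this requirement, a shortest-path search replaces the search for a cycle with suitable signs. In exchange, choosing $\varepsilon$ requires a lower bound on $\lambda(L)$. Small perturbations also add edges in [11, Lemma 3.5], where the configuration is allowed to move.

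### 4.2 Agent Leaving

Choose reference agents $v,w\in N_u$. Let $T$ be the linear map that extends a configuration of $V\setminus\{u\}$ to $V$ by setting $p_u=(I-\Lambda_u)p_v+\Lambda_up_w$.

**Theorem 2.** *Let $L$ have a formation spectrum, $n\ge4$, and $|N_u|=m$. Then $L^+=T^\top LT$ is an update for the departure of $u$, with*
$$
|E_{\rm add}|+|E_{\rm mod}|\le2m-3,\qquad\lambda(L^+)\ge\lambda(L).
$$
*For every $d\ge1$ and $m\ge3$, some instance requires $|E_{\rm add}|\ge m-2$.*

**Proof.** Let $\varPi^+$ be the desired shape space of the remaining agents. Since $T\varPi^+=\varPi$, the matrix $L^+$ vanishes on $\varPi^+$. Moreover,
$$
p^\top L^+p\ge\lambda(L)\operatorname{dist}(Tp,\varPi)^2\ge\lambda(L)\operatorname{dist}(p,\varPi^+)^2.
$$
This proves the spectral claims. Put $T_v=I-\Lambda_u$, $T_w=\Lambda_u$, and $T_a=0$ otherwise. Then
$$
L^+_{ab}=L_{ab}+L_{au}T_b+T_a^\top L_{ub}+T_a^\top L_{uu}T_b.
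$$
A weight can therefore change only on a pair in $N_u$ that contains $v$ or $w$. There are $2m-3$ such pairs.

For the lower bound, place $m-1$ agents between $u$ and $v$ on every axis. The sum of their forms $\|r_i(p)\|^2$, with references $u,v$, has a formation spectrum. Its graph consists of $m-1$ triangles on the edge $uv$. After $u$ leaves, $G^+-v$ must be connected by Lemma 1, which takes $m-2$ new edges. ∎

**Remark 2.** The Schur complement used in [7] minimizes over $p_u$ and may couple every pair of neighbors. Interpolating $p_u$ from two neighbors avoids this quadratic growth and still uses only data held by $u$ and its neighbors.

### 4.3 Edge Removal

Let $n\ge4$ and $jk\in E$. Choose distinct references $v\in N_j\setminus\{k\}$ and $w\in N_k\setminus\{j\}$. Both sets are nonempty by Lemma 1. They cannot be the same singleton, because its element would be a cut vertex. For $\mu_j,\mu_k\ge\|L_{jk}\|$, define a symmetric matrix $\Delta$ by
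$$
p^\top\Delta p=\mu_j\|r_j(p)\|^2+\mu_k\|r_k(p)\|^2-2\,r_j(p)^\top L_{jk}\,r_k(p).\tag{3}
$$
The last term cancels the lost weight whatever its signs. The first two terms dominate it without using the edge $jk$.

**Theorem 3.** *Under Assumption 1, the following statements hold.*

*(a) Let $d\ge1$ and $n\ge4$, let $L$ have a formation spectrum, and let $jk\in E$. With $\Delta$ given by (3), $L^+=L+\Delta$ is an update for the removal of $jk$, and*
$$
E_{\rm add}\subseteq\{jw,kv,vw\},\qquad|E_{\rm add}|+|E_{\rm mod}|\le5,\qquad L^+\succeq L.
$$
*In particular, $\lambda(L^+)\ge\lambda(L)$. If $(\mu_j,\mu_k)$ avoids at most five lines, no edge other than $jk$ is lost.*

*(b) There is a graph $G$ on 18 agents with an edge $jk$ such that $G-jk$ is 2-vertex-connected and the following holds for every $d\ge2$. For all nominal configurations in a nonempty open subset of $\mathbb R^{18d}$, the graph $G$ has a Laplacian with a formation spectrum, and every update for the removal of $jk$ has $|E_{\rm add}|\ge3$.*

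**Proof.** (a) The form (3) is at least $\|L_{jk}\|(\|r_j\|-\|r_k\|)^2$ and vanishes on $\varPi$. Hence $\Delta\succeq0$ and $\Delta\varPi=0$, so Lemma 1 applies. Only the last term of (3) couples $p_j$ with $p_k$, which gives $\Delta_{jk}=-L_{jk}$. The other affected pairs are $jv,kw,jw,kv,vw$, and the first two are already edges.

The coefficients of $\mu_j$ in the blocks $jv$, $jw$, $vw$ are $-(I-\Lambda_j)$, $-\Lambda_j$, $(I-\Lambda_j)\Lambda_j$. Those of $\mu_k$ in $kv$, $kw$ are $-(I-\Lambda_k)$, $-\Lambda_k$. All are nonzero. Each of these five blocks of $L^+$ therefore vanishes on at most a line of parameters.

(b) See Appendix A. ∎

Agent $j$ can compute (3) from $L_{jk}$ and four nominal positions, and then send the increments to $k$, $v$ and $w$. No connectivity test, path search or eigenvalue estimate is needed.

**Remark 3.** Suppose that $N_j=\{k,v\}$ and $N_k=\{j,w\}$. For this case, [7, Section 4.4, Case (iii)] seeks positive weights satisfying, on each axis,
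$$
\Omega_{jk}+D_1(x_k-x_w)(x_w-x_j)+D_2(x_k-x_v)(x_v-x_j)=0.
$$
Rows $j$ and $k$ of the definite stress $\Omega$ give
$$
\Omega_{jk}=\Omega_{jj}\frac{x_v-x_j}{x_k-x_v}=\Omega_{kk}\frac{x_k-x_w}{x_w-x_j}.
$$
All three terms thus have the same sign, and no solution with $D_1,D_2>0$ exists.

Two new edges nevertheless suffice whenever $N_j=\{k,v\}$. Since $k$ is not a cut vertex, there is an agent $z\in N_v\setminus\{j,k\}$. Let $j$ leave by Theorem 2, and reattach it by adding $\|r_j\|^2$ with references $v,z$. Only $vk$ and $jz$ can be new.

### 4.4 Complexity of the Exact Optimum

Theorems 2 and 3 give worst-case guarantees. Unless P = NP, no polynomial-time algorithm solves every instance of these two operations optimally.

**Theorem 4.** *For every fixed $d\ge1$, Problem 1 with rational data is NP-hard for edge removal and for agent leaving, even on instances that need no new edge.*

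**Proof.** We adapt the standard reduction from exact cover to fixed-charge flow. Let $\mathcal S$ be a family of triples covering a set $U$ of size $3r$. Deciding whether $r$ of the triples cover $U$ is NP-complete [13]. Put $\gamma=1+1/(3r)$ and define a circulation $\varphi$ on the nodes $\{j,k\}\cup\mathcal S\cup U$ as follows.

- The *short arcs* $j\to S$, $S\to a$ for $a\in S$, and $a\to k$ carry $3\gamma$, $\gamma$ and $\gamma$, respectively.
- If $a$ lies in $n_a\ge2$ triples, an additional *long arc* $a\to k$ carries $(n_a-1)\gamma$.
- A long arc $k\to j$ carries $3\gamma|\mathcal S|-3r>0$, and a single edge $e$ from $k$ to $j$ carries $3r$.

Obtain $G$ by replacing each short arc by a path of two edges and each long arc by a path of $14r+1$ edges. Deleting the two edges entering $j$ leaves an acyclic graph. Let $x$ be a topological numbering of it, and use $x$ on every axis.

Every directed cycle of $G$ is stretched and contains $j$ and $k$. By cycle decomposition and Lemma 3, a circulation that is positive on all edges of $G$, or of $G-e$, gives a definite stress of that graph. Let $\Omega$ be the stress of $\varphi$, put $L=\Omega\otimes I_d$, and remove $e$. Moving its flow to the long arc $k\to j$ shows that no new edge is needed. We claim that the optimal $|E_{\rm mod}|$ is at most $14r$ exactly when an exact cover exists.

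Given an exact cover, subtract a unit flow around $j\to S\to a\to k\to j$, using short arcs and $e$, for each chosen $S$ and each $a\in S$. This cancels $e$, leaves all other flows positive, and changes $14r$ other edges.

Conversely, take an update with $E_{\rm add}=\emptyset$ and $|E_{\rm mod}|\le14r$. Let $\varphi^+$ be the circulation of its definite stress on the first axis. It is constant along each subdivided arc. The diagonal stress entry at the middle vertex of a short arc is positive, and is a positive multiple of the flow on that arc. Hence $\delta=\varphi-\varphi^+$ satisfies $\delta<\varphi$ on short arcs. It vanishes on long arcs, and on the short arcs it is a signed $j$–$k$ flow of value $3r$ with at most $7r$ nonzero entries.

Since $(3r-1)\gamma<3r$, all $3r$ short arcs into $k$ have $\delta>0$. Each element of $U$ then has an incoming arc with $\delta>0$. Since $3(r-1)\gamma<3r$, at least $r$ arcs out of $j$ have $\delta>0$. These arcs exhaust the allowance of $7r$. Thus $\delta\ge0$, and exactly $r$ triples supply all of $U$.

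For agent leaving, subdivide $e$ by an agent $u$ numbered after $k$, and let $u$ leave. The same argument applies. ∎

## 5 Numerical Example

Consider the planar six-agent cycle of [7, Section 5.1]. Agents $2,3,4,5$ have nominal positions $(3,2)$, $(2,0)$, $(1,-1)$, $(0,-2)$, and
$$
L_{23}=\operatorname{diag}(-30,-3),\qquad L_{34}=L_{45}=\operatorname{diag}(-30,-6).
$$
Remove the edge $34$. By Remark 3, the two-triangle equations of [7] have no positive solution. In (3), take $(v,j,k,w)=(2,3,4,5)$ and $\mu_3=\mu_4=30$. Then $\Lambda_3=\operatorname{diag}(\frac13,\frac12)$ and $\Lambda_4=\operatorname{diag}(\frac23,\frac34)$, and the new weights are diagonal with the following entries.

| Pair | 23 | 24 | 25 | 34 | 35 | 45 |
|---|---|---|---|---|---|---|
| Axis 1 | −60 | −30 | 30 | 0 | −30 | −60 |
| Axis 2 | −19.5 | −10.5 | 16.125 | 0 | −19.5 | −31.5 |

All other weights are unchanged, and $L^+\succeq L$. Since agent 3 has degree two, Remark 3 also gives a repair with two new edges here.

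## 6 Conclusion

Under Assumption 1 and with at least four agents, restoring the formation spectrum after an edge removal costs at most three new edges, and this is sharp for every $d\ge2$. Edge addition has an explicit optimal solution, while exact optimization is NP-hard for edge removal and agent leaving.

Two questions are not settled here. For $d=1$, the worst-case cost of edge removal is two or three, the lower bound coming from a stretched cycle. For agent leaving, our bounds determine the linear order in the degree but not the constant.

## Appendix A. Proof of Theorem 3(b)

The proof uses three lemmas about a single axis. We write $x(a)$ for the coordinate of a vertex $a$.

### A.1 Extensions and Lifts

**Lemma 4** (cf. [1, 5]). *If a connected $(\Gamma,x)$ has a definite stress, it still has one after a vertex $t$ with a new coordinate is joined to two of its vertices $a,b$.*

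**Proof.** Let $\Omega$ be the given stress, and let $\Omega_\triangle$ be the stress of the triangle $abt$ in its stretched orientation. If $ab$ is an edge, put $\Omega'=0$. Otherwise, let $\Omega'$ be a multiple of the stress of a cycle through $ab$ in $\Gamma+ab$, scaled so that $\Omega'_{ab}=-(\Omega_\triangle)_{ab}$. For small $\eta>0$, the stress $\Omega+\eta\Omega'$ is definite on the old vertices. By Lemma 3, $\Omega+\eta\Omega'+\eta\Omega_\triangle$ is the required stress. ∎

Assign to each vertex a point $(q_a,h_a)\in\mathbb R^N\times\mathbb R$, for any $N$, and set
$$
s(a,b)=\|q_a-q_b\|^2-(x(a)-x(b))(h_a-h_b).
$$
The assignment is a *lift* of $(\Gamma,x)$ if $s$ vanishes on every edge. Lifts are second-order flexes of the collinear framework in a higher dimension, and the next lemma is the elementary direction of the duality in [3, 4].

**Lemma 5.** *Let $\Gamma$ be connected and let $x$ have distinct entries. If some lift has $s(j,k)\neq0$ for a pair $j,k$, then $(\Gamma,x)$ has no definite stress.*

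**Proof.** For a definite stress $\Omega$, with $q^1,\dots,q^N$ the coordinate vectors of $q$,
$$
0=-\sum_{a<b}\Omega_{ab}\,s(a,b)=\sum_\nu(q^\nu)^\top\Omega q^\nu-x^\top\Omega h=\sum_\nu(q^\nu)^\top\Omega q^\nu.
$$
Hence $q_a=\xi_0+x(a)\xi_1$ for fixed vectors $\xi_0,\xi_1$. Then $s(a,b)=(x(a)-x(b))(g_a-g_b)$, where $g=\|\xi_1\|^2x-h$. Connectivity makes $g$ constant, so $s\equiv0$. ∎

A *fresh direction* is a new coordinate axis appended to $\mathbb R^N$.

**Lemma 6.** *(i) Let $a,b$ be placed, with $x(a)\ne x(b)$, and write $x(t)=(1-\theta)x(a)+\theta x(b)$ with $\theta\ne0,1$. If $\theta(\theta-1)s(a,b)\ge0$, then $t$ can be placed with $s(t,a)=s(t,b)=0$ and*
$$
q_t=(1-\theta)q_a+\theta q_b+\xi,\qquad\|\xi\|^2=\theta(\theta-1)s(a,b),
$$
*where $\xi$ lies along a fresh direction. The placement is continuous in the data.*

*(ii) Let vertices $a_1,\dots,a_r$ be placed continuously for $x$ near $x^0$. Suppose that $x^0(a_1)=\dots=x^0(a_r)\ne x^0(t)$ and that the $q_{a_i}$ are affinely independent at $x^0$. Then, for $x$ near $x^0$, the vertex $t$ can be placed continuously with all $s(t,a_i)=0$ and with a unit component along a fresh direction.*

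**Proof.** (i) Take
$$
h_t=(1-\theta)h_a+\theta h_b+\frac{(2\theta-1)s(a,b)}{x(b)-x(a)}.
$$
Expanding gives $s(t,a)=s(t,b)=\|\xi\|^2-\theta(\theta-1)s(a,b)=0$.

(ii) Write $q_t=\xi+y$, with $\xi$ a fresh unit vector and $y$ in the span of the vectors $q_{a_i}-q_{a_1}$ evaluated at $x^0$. There are $r$ equations in the $r$ unknowns $(y,h_t)$. At $x^0$, subtracting the first equation from the others gives a nonsingular linear system for $y$ alone. The first equation is linear in $h_t$ with nonzero coefficient. Thus there is a solution with invertible Jacobian, and the implicit function theorem applies. ∎

We write $t\leftarrow(a,b)$ for the placement in (i). It is allowed if $t$ lies between $a$ and $b$ and $s(a,b)\le0$, or if $t$ lies outside their interval and $s(a,b)\ge0$. Its fresh component is nonzero exactly when $s(a,b)\neq0$.

### A.2 The Formation

The vertices of $G$ are $j,k$ and $v_i,c_i,w_i,z_i$ for $i=1,\dots,4$. Its edges are:

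- the edge $jk$;
- the edges of the four paths $j,v_i,c_i,w_i,k$;
- all edges between consecutive sets in the list $\{c_1,c_2\},\{z_1,z_2\},\{z_3,z_4\},\{c_3,c_4\}$.

Let $H=G-jk$, and let $\Theta$ be the union of the four paths. The graph $\Theta$ is 2-vertex-connected, and each $z_i$ attaches to it by two edges. Hence $H$ is 2-vertex-connected. Exchanging the indices $1\leftrightarrow3$ and $2\leftrightarrow4$ defines an automorphism $\sigma$ that fixes $j$ and $k$.

Define $x^0$ by the following table.

| Vertex | $j$ | $v_1$ | $v_2$ | $w_3$ | $w_4$ | $z_3,z_4,c_1,c_2$ | $z_1$ | $z_2$ | $v_3$ | $v_4$ | $w_2$ | $w_1$ | $k$ | $c_3,c_4$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $x^0$ | 0 | 1 | 2 | 3 | 4 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |

For $0<\varepsilon<1/2$, let $X_\varepsilon$ consist of the vectors $x$ with distinct entries such that
$$
\|x-x^0\|_\infty<\varepsilon,\qquad\max\{x(z_3),x(z_4)\}<x(c_1)<x(c_2).
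$$
We use the nominal configurations with $x^2\circ\sigma\in X_\varepsilon$ and $x^l\in X_\varepsilon$ for all $l\neq2$. They form a nonempty open set.

### A.3 Completion of the Proof

**(1) $G$ has a formation spectrum.** For $x\in X_\varepsilon$, the cycles $j,v_i,c_i,w_i,k,j$ with $i=1,2$ are stretched. Their union has a definite stress by Lemma 3. Now add
$$
z_1,z_2,z_3,z_4,c_3,c_4,v_3,v_4,w_3,w_4
$$
in this order. Each has two earlier neighbors, so Lemma 4 gives a definite stress of $(G,x)$. The automorphism $\sigma$ handles the second axis. Lemma 2 gives a formation spectrum on a spanning subgraph, and Theorem 1 supplies any missing edges of $G$.

It remains to exclude $H+F$ for every set $F$ of two non-edges of $G$; smaller sets are then excluded too. Say that $F$ *fails* if, for all sufficiently small $\varepsilon$ and all $x\in X_\varepsilon$, the pair $(H+F,x)$ has a lift with $s(j,k)\ne0$. We prove that **$F$ or $\sigma F$ fails**. Lemmas 5 and 2, applied to the first or second axis, then exclude every update with graph contained in $H+F$. There are finitely many $F$, so one $\varepsilon$ serves for all.

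**(2) Reduction to two cases.** Define
$$
\begin{aligned}
J&=\{b:jb\in F\}\cup\{v_i:\ v_i\text{ is an endpoint of an edge of }F\},\\
K&=\{b:kb\in F\}\cup\{w_i:\ w_i\text{ is an endpoint of an edge of }F\}.
\end{aligned}
$$

Suppose that $J\subseteq\{b\}$ for some $b\in\{v_1,v_2,w_3,w_4,z_3,z_4,c_1\}$. Place $j$ at $(\sqrt{x(b)-x(j)},-1)$. Place every other vertex at $(0,0)$, except for the $v_i\notin J$. For $t$ placed at $(0,0)$ we have $s(j,t)=x(b)-x(t)$. Thus $s(j,b)=0$, $s(j,k)\ne0$, and $s(j,c_i)\le0$ for all $i$. Each remaining $v_i$ has only the neighbors $j,c_i$ and lies between them. The placements $v_i\leftarrow(j,c_i)$ complete a lift, so $F$ fails.

Suppose next that $K\subseteq\{b\}$ for some $b\in\{c_2,z_1,z_2,v_3,v_4,w_1,w_2\}$. Place $k$ at $(\sqrt{x(k)-x(b)},1)$ and every other vertex at $(0,0)$, except for the $w_i\notin K$. Now $s(k,t)=x(t)-x(b)$. For $i=1,2$, the vertex $w_i$ lies between $c_i$ and $k$, and $s(k,c_i)\le0$. For $i=3,4$, it lies outside their interval, and $s(k,c_i)>0$. Placing each remaining $w_i\leftarrow(c_i,k)$ shows that $F$ fails.

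Applying these two arguments also to $\sigma F$, we may assume that both of the following hold:

- $|J|\ge2$, or $J=\{c_2\}$, or $J=\{c_4\}$;
- $|K|\ge2$, or $K=\{c_1\}$, or $K=\{c_3\}$.

An edge of $F$ contributes to both $J$ and $K$ only if it has the form $jw_i$, $v_ik$ or $v_iw_l$. Call these *cross edges*. A cross edge contributes exactly one vertex to each set, and that vertex is never a $c_i$. So if one edge of $F$ is a cross edge, the other must contribute a different vertex to each set. Two cross edges sharing some $v_i$ contribute the same vertex to $J$, and two sharing some $w_i$ contribute the same vertex to $K$. If there is no cross edge, one edge alone determines $J$ and the other determines $K$. Two cases remain.

- **Case A:** $F$ consists of two cross edges with no common endpoint outside $\{j,k\}$.
- **Case B:** $F=\{f_1,f_2\}$, where $f_1$ is $jc_2$, $jc_4$ or an edge $vv'$ between two of the $v_i$, and $f_2$ is $kc_1$, $kc_3$ or an edge $ww'$ between two of the $w_i$.

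**(3) Reduction to the four paths.** In both cases $F$ avoids the vertices $z_i$. It suffices to construct a lift of $\Theta+F$, defined and continuous for all $x$ near $x^0$, such that
$$
s(j,k)\ne0,\qquad q_{c_1}\neq q_{c_2},\qquad q_{c_3}\ne q_{c_4}\qquad\text{at }x^0.\tag{4}
$$
Indeed, Lemma 6(ii) then places $z_3$ and $z_4$ from $c_3,c_4$, each with its own fresh direction. The four vertices $c_1,c_2,z_3,z_4$ have the same coordinate in $x^0$, and their vectors $q$ are affinely independent there. A second use of Lemma 6(ii) places $z_1$ and $z_2$ from these four. This gives a lift of $H+F$ for all $x$ near $x^0$.

**(4) Case A.** Call the vertices with index 1 or 2 *active*, and those with index 3 or 4 *passive*; $j$ and $k$ are neither. After applying $\sigma$ if necessary, one of two situations occurs. Either both edges of $F$ have a passive endpoint, or one edge has no passive endpoint and the other has no active endpoint.

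Start with $j$ and all $v_i$ at $(0,0)$, and with $k$ and all $w_i$ at $(0,1)$. Then $s(j,k)=x(j)-x(k)<0$. For each edge of $F$, move vertices by the following rule, where $i\in\{1,2\}$ and $\alpha,\beta\in\{3,4\}$.

| Edge | Placements, in order |
|---|---|
| $jw_\alpha$ | $w_\alpha\leftarrow(j,k)$ |
| $v_\alpha k$ | $v_\alpha\leftarrow(j,k)$ |
| $v_iw_\alpha$ | $w_\alpha\leftarrow(v_i,k)$ |
| $v_\alpha w_i$ | $v_\alpha\leftarrow(j,w_i)$ |
| $v_\alpha w_\beta$ | $w_\beta\leftarrow(j,k)$, then $v_\alpha\leftarrow(j,w_\beta)$ |
| $jw_i$ | $w_i\leftarrow(j,k)$, then $v_i\leftarrow(j,w_i)$ |
| $v_ik$ | $v_i\leftarrow(j,k)$, then $w_i\leftarrow(v_i,k)$ |
| $v_iw_i$ | $w_i\leftarrow(v_i,k)$ |
| $v_2w_1$ | $w_1\leftarrow(v_2,k)$ |
| $v_1w_2$ | $v_1\leftarrow(j,w_2)$ |

Each first placement puts a vertex between two vertices with $s<0$. Each second placement uses a pair with $s=0$. Thus all placements are allowed. The first five rules move only passive endpoints of their own edge, and the last five involve only active vertices and $j,k$. In either situation, therefore, the two rules do not interfere. Afterwards $s$ vanishes on $F$ and on all edges $jv_i$ and $w_ik$. We finish with $c_i\leftarrow(v_i,w_i)$ for $i=1,\dots,4$, and check that this is allowed and gives (4).

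For $i=1,2$, the vertex $c_i$ lies between $v_i$ and $w_i$, so we need $s(v_i,w_i)\le0$. If neither vertex has moved, this value is $x(v_i)-x(w_i)<0$. The rules for $jw_i$, $v_ik$ and $v_iw_i$ make it zero. The last two rules give, respectively,
$$
s(v_1,w_1)=\frac{x(v_1)-x(v_2)}{x(w_1)-x(v_2)}\|q_{w_1}\|^2\le0,\qquad
s(v_1,w_1)=\frac{x(w_2)-x(w_1)}{x(w_2)-x(v_1)}\|q_{v_1}\|^2\le0.
$$
At least one active path has not moved. Its vertex $c_i$ receives a nonzero fresh component, so $q_{c_1}\neq q_{c_2}$.

For $\alpha=3,4$, put $v=v_\alpha$, $w=w_\alpha$ and $\delta=x(v)-x(w)$. The vertex $c_\alpha$ lies outside their interval, so we need $s(v,w)\ge0$. If $vw\notin F$, then $q_v\perp q_w$, because different rules use different fresh directions. Eliminating $h_v$ and $h_w$ through $s(j,v)=s(w,k)=0$ gives
$$
s(v,w)=\delta+\Big(1-\frac{\delta}{x(v)-x(j)}\Big)\|q_v\|^2+\Big(1-\frac{\delta}{x(k)-x(w)}\Big)\|q_w\|^2>0,
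$$
since $x(j)<x(w)<x(v)<x(k)$. Then $c_\alpha$ receives a nonzero fresh component. If $vw\in F$, then $s(v,w)=0$ and
$$
q_{c_\alpha}=\frac{x(c_\alpha)-x(j)}{x(w)-x(j)}\,q_w\neq0.
$$
If this happens for both values of $\alpha$, the two vectors are orthogonal. Hence $q_{c_3}\ne q_{c_4}$ in all cases.

**(5) Case B.** Up to $\sigma$, the pair $(f_1,f_2)$ has one of the forms
$$
(vv',ww'),\quad(jc_2,ww'),\quad(vv',kc_1),\quad(jc_2,kc_1),\quad(jc_2,kc_3).
$$
Let $A$ consist of $j$, all $v_i$, and the endpoints of $f_1$. Let $B$ consist of $k$, all $w_i$, and the endpoints of $f_2$. Put $\rho=x(c_1)-x(v_1)$ for the third form and $\rho=x(w_2)-x(c_2)$ otherwise. In both cases $\rho=5$ at $x^0$.

Place $A$ at $(0,0)$ and $B$ at $(\sqrt\rho,1)$. Then $s$ vanishes within $A$ and within $B$, and
$$
s(a,b)=\rho-(x(b)-x(a))\qquad(a\in A,\ b\in B).
$$
In particular, $s(j,k)=-8$ at $x^0$.

The edges of $\Theta+F$ between $A$ and $B$ are $c_2w_2$, if $f_1=jc_2$, and $v_lc_l$, if $f_2=kc_l$. The choice of $\rho$ makes $s$ vanish on them, except possibly on $v_lc_l$ in the last two forms. There $v_l$ has only the neighbors $j$ and $c_l$, and it lies between them. At $x^0$ we have $s(j,c_1)=-1$ or $s(j,c_3)=-9$, respectively. We may therefore move it by $v_l\leftarrow(j,c_l)$.

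Place each $c_i\notin A\cup B$ by $c_i\leftarrow(v_i,w_i)$. At $x^0$, the relevant value of $s(v_i,w_i)$ is $-6$, $-4$, $11$ or $11$ for $i=1,2,3,4$, respectively. So the placement is allowed and has a nonzero fresh component. Each of the pairs $\{c_1,c_2\}$ and $\{c_3,c_4\}$ contains such a vertex, except for $\{c_1,c_2\}$ in the fourth form. In that form $\|q_{c_1}-q_{c_2}\|^2=\rho>0$. Thus (4) holds.

All placements in Cases A and B are continuous near $x^0$, so step (3) applies. Hence $F$ or $\sigma F$ fails for every $F$, which proves Theorem 3(b). ∎
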